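# Local optima of largest circle problems with weighted population

Claude

*Autonomous unpublished manuscript*

## Abstract

An undesirable facility is to have the largest possible radius of influence while affecting a population of at most $W$, the population being given by $n$ weighted points. We ask how many local optima this problem can have for a single value of $W$. With equal weights and Euclidean distance there are $O(n^2)$ in a fixed polygonal region and $O(n)$ on a fixed planar network. For every $\varepsilon>0$ we construct instances with polynomially bounded integer weights that have $n^{8/3-\varepsilon}$ local optima in the region and $n^{2-\varepsilon}$ on the network. With suitably inflated Euclidean distances we obtain $n^{3-\varepsilon}$ in the region. The last two exponents are optimal up to $\varepsilon$. For Euclidean distance in the plane the exact exponent, which lies between $8/3$ and $3$, remains open. We also show that a knapsack–Voronoi diagram has $\Theta(n^3)$ regions in the worst case, and that $n$ weighted points in $\mathbb R^D$, for fixed $D\ge2$, can have $n^{D-\varepsilon}$ exact bisections by hyperplanes.

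*Keywords:* Undesirable facility location; Largest circle; Local optima; Knapsack–Voronoi diagram; Halving lines

## 1. Introduction

Some people will be affected by a noxious plant wherever it is built. A planner may therefore fix the largest acceptable affected population $W$ and look for the site that keeps everybody else as far away as possible. For $W=0$ this is the largest empty circle problem, which is solved by inspecting a Voronoi diagram (Toussaint, 1983).

Plastria and Carrizosa (1999) treat all values of $W$ together. They obtain the whole trade-off between radius and affected population from $O(n^3)$ candidate disks in the plane, or $O(n^2)$ on a network. When all population centres have the same size, these candidates are spread over $n$ values of $W$, and a planner who knows $W$ needs only one Voronoi diagram of higher order. For centres of different sizes the same authors propose a substitute, which they call the knapsack–Voronoi diagram.

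This raises a question that does not seem to have been considered. *Does fixing $W$ still save a factor $n$ when the centres have different sizes?* The size of the diagram alone does not settle it, since much of the diagram might be irrelevant to the objective. We therefore count local optima, which no local test can discard.

The answer is negative, and we prove it in three settings:

- in a planar region there may be $n^{8/3-\varepsilon}$ local optima, against $O(n^2)$ for equal weights (Theorem 8);
- on a network there may be $n^{2-\varepsilon}$, against $O(n)$ for equal weights, and there are never more than $O(n^2)$ (Theorem 10);
- in a planar region with suitably inflated Euclidean distances there may be $n^{3-\varepsilon}$, and there are never more than $O(n^3)$ (Theorem 11).

Here the region or network is fixed, $\varepsilon>0$ is arbitrary, and $n$ is large in terms of $\varepsilon$. The weights are positive integers bounded by a power of $n$ that depends on $\varepsilon$. We know of no earlier lower bounds beyond those for equal weights.

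The closest earlier work concerns monotone paths in arrangements of lines. Matoušek (1991) and Balogh et al. (2004) obtain long paths by inserting small staircases into larger ones, an idea which we borrow. Those constructions involve neither weights nor circles. We add a way of choosing positive weights that makes all the resulting coverages exactly equal, and a family of staircases that can be realised by circles.

Section 2 states the problem and gives the upper bounds, and Section 3 discusses applications and related results. Section 4 reduces the construction of local optima to a linear problem, which is treated in Section 5 and illustrated in Section 6. Section 7 derives the lower bounds, and Section 8 lists some open questions.

## 2. Problem statement and scope

Let $A$ be a set of $n$ points in the plane with weights $w(a)>0$. The distance from a site $x$ to $a\in A$ is $d_a(x)=\lambda_a\|x-a\|$. It is Euclidean, with all $\lambda_a=1$, unless we explicitly speak of *inflated* distances, for which any $\lambda_a>0$ is allowed (Drezner and Wesolowsky, 1980).

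The disk $(x,r)$ *covers* $a$ if $d_a(x)<r$, and $a$ is *active* if $d_a(x)=r$. The total covered weight is $\operatorname{cov}(x,r)$. For $0\le W<\sum_a w(a)$, the largest circle problem is to maximise

$$R_W(x)=\max\{r\mid \operatorname{cov}(x,r)\le W\}$$

over a feasible set $S$. Thus $R_W(x)$ is a weighted quantile of the distances $d_a(x)$. If every distance changes by at most $\delta$, so does $R_W(x)$.

A *local optimum* is a strict local maximiser of $R_W$ on $S$. Its disk is $(x,R_W(x))$. The set $S$ is either a *region*, meaning a finite union of polygons with nonempty interior, or a *network*, meaning a finite nonempty union of nondegenerate segments. It is fixed, and the constants in upper bounds may depend on it.

**Lemma 1.** *For any weights, and Euclidean or inflated distances, there are $O(n^3)$ local optima in a region and $O(n^2)$ on a network.*

**Proof.** Consider a local optimum in the relative interior of a segment of the network, or of the boundary of the region. A single $d_a$ has no local maximum on a line, so two active points must have different distance functions on this line. These functions agree at no more than two sites. This gives $O(n^2)$ local optima per segment, and the endpoints add $O(1)$.

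At an interior local optimum of a region at least two points are active. If only $a$ and $b$ are, then $R_W=d_a$ locally along the line or circle $d_a=d_b$, on which $d_a$ has at most one strict local maximum.

If $a,b,c$ are active, the site lies on both curves $d_a=d_b$ and $d_a=d_c$. These are different, because reflection or inversion in them sends $a$ to $b$ and to $c$ respectively. They therefore have at most two common points. □

**Lemma 2.** *For Euclidean distance and positive integer weights with sum $T$, there are $O(T^2)$ local optima in a region and $O(T)$ on a network. In particular, for equal weights the bounds are $O(n^2)$ and $O(n)$.*

**Proof.** Replace each $a$ by $w(a)$ points of weight 1 and put $k=\lfloor W\rfloor$. Then $R_W$ is the distance to the $(k+1)$th nearest point. A sufficiently small perturbation leaves a local maximiser near each strict one. It therefore suffices to count local maximisers on a line and in the plane, for points in general position.

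On a line with coordinate $t$, let $t_a$ be the projection of $a$. Let $U(t)$ count the points with $t_a<t$ that are not among the $k+1$ nearest. When $t$ passes some $t_a$, this number does not decrease. When $b$ replaces $a$ among the $k+1$ nearest, we have $t_a<t_b$, since $d_a^2-d_b^2$ has slope $2(t_b-t_a)$. Again $U$ does not decrease.

A local maximum requires such an exchange with $t_a<t<t_b$, and then $U$ increases. Hence there are at most $T$ local maxima. (Compare the bound of Clarkson (1993) for levels of linear functions.)

In the plane, the distances to any two active points increase together in some direction along their bisector. A local maximiser must therefore have three active points and exactly $k$ covered ones. It is then a vertex of the Voronoi diagram of order $k+1$, which has $O(T^2)$ vertices (Lee, 1982). □

Both bounds for equal weights are attained, as the case $k=0$ of Lemma 4 will show together with Lemma 3.

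## 3. Applications

### 3.1. Knapsack–Voronoi diagrams

Given a site $x$ without distance ties, list $A$ by increasing distance and stop as soon as the accumulated weight exceeds $W$. The sites producing the same set form a region of the $W$-knapsack–Voronoi diagram. (We shall use a nonintegral $W$ and integer weights, so the treatment of equality is immaterial.)

Proposition 13 shows that two different weights already produce $\Theta(n^3)$ regions, which is the order of all the higher-order diagrams together. In that example the light points subdivide the diagram without affecting $R_W$, so one might hope for a much smaller structure that still describes $R_W$. By Theorem 8, any structure that explicitly lists the local optima has worst-case size at least $n^{8/3-\varepsilon}$.

This is a bound on enumeration. It does not bound the time needed to find one global optimum.

### 3.2. Halving problems

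For $n$ unweighted points in the plane, $O(n^{4/3})$ subsets of any given size can be cut off by a line (Dey, 1998). For halving lines a smaller exponent has been announced by OpenAI (2026), and the bound $n^{1+o(1)}$ by Gu, as reported in arXiv:2612.34200. In three dimensions there is the bound $O(n^{5/2})$ of Sharir et al. (2001). For disks in the plane the bound is $O(n^2)$ (Lee, 1982).

Corollary 12 shows that all these bounds fail when half the points is replaced by half the weight. For hyperplanes in $\mathbb R^D$, the trivial bound $O(n^D)$ then has the right exponent.

Sets of equal positive weight form an antichain under inclusion. Pinchasi and Rote (2009) deduce from Balogh et al. (2004) that halfplanes can cut out an antichain of $n^{2-O(1/\sqrt{\log n})}$ sets. Their error term is better than ours, but they do not provide weights that make the sets equally heavy.

They also prove an $O(n^2)$ bound for antichains of *convex pseudo-discs*, a notion which requires differences of convex hulls to be connected. Sets cut out by ordinary disks need not satisfy this requirement, and Corollary 12 shows that the bound does not extend to them.

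## 4. Sufficient conditions for local optimality

Fix $D\ge2$ and write the points of $V=\mathbb R^{D-1}\times\mathbb R$ as $p=(\xi,\rho)$. For $D=2$ or $3$, one should think of $\xi$ as a small displacement of the site and of $\rho$ as a small change of the radius.

A *threshold* is a pair $(s,c)\in\mathbb R^{D-1}\times\mathbb R$, and $s$ is its *slope*. The point $p$ *exceeds* it if $\rho+\langle s,\xi\rangle>c$, and *meets* it if equality holds. A *system* is a finite set of thresholds with positive integer weights. The *load* of $p$ is the total weight of the thresholds that it exceeds.

We call $p$ a *peak* if it meets exactly $D$ thresholds and their slopes contain the origin in the interior of their convex hull. These slopes are then affinely independent.

Different peaks exceed different sets of thresholds. Indeed, suppose that $p'$ exceeds none of the thresholds met by a peak $p$. Average these $D$ inequalities with positive coefficients that make the slopes cancel. This gives $\rho'\le\rho$, with equality only if $p'=p$. For two peaks exceeding the same set, the argument applies in both directions.

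**Lemma 3.** *Let a system of $n$ thresholds have $N$ peaks of the same load $W_0$. Assume one of the following:*

(i) *$D=3$, all slopes have norm 1, and $S$ is a region;*

(ii) *$D=2$ and $S$ is a network;*

(iii) *$D=3$, all slopes are nonzero, $S$ is a region, and inflated distances are allowed.*

*Then there are $n$ points, carrying the weights of the thresholds, for which $R_W$ has at least $N$ local optima whenever $W_0\le W<W_0+1$. Their disks cover different sets, each of weight $W_0$.*

**Proof.** Place the origin at an interior point of the region. In case (ii), place it at a point near which the network is a single segment, and take this segment along the first axis.

In cases (i) and (iii), put $u=s/\|s\|$ and $\lambda=\|s\|$ for each threshold $(s,c)$. In case (ii), first rescale $\xi$ so that all $|s|<1$. Then put $u=(s,\sqrt{1-s^2})$ and $\lambda=1$, and identify $\xi$ with $(\xi,0)$.

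Represent the threshold by the point $a=(1+\tau c)u/\lambda$, with $\lambda_a=\lambda$. These points are distinct for small $\tau>0$. We have

$$d_a(\tau\xi)=\|(1+\tau c)u-\tau\lambda\xi\|=1+\tau E_a(\tau,\xi),\qquad E_a(0,\xi)=c-\langle s,\xi\rangle, \tag{1}$$

where $E_a$ is smooth near $\tau=0$. The disk $(\tau\xi,1+\tau\rho)$ covers $a$ exactly when $E_a(\tau,\xi)<\rho$.

Let a peak $p$ meet the thresholds represented by $a_1,\dots,a_D$. At $\tau=0$ it solves the equations $E_{a_h}(\tau,\xi)=\rho$, $h=1,\dots,D$. Their Jacobian in $(\xi,\rho)$ is nonsingular, by affine independence of the slopes. The implicit function theorem gives a solution $p(\tau)$ tending to $p$.

For small $\tau$, the strict inequalities at all other thresholds persist. The corresponding disk thus has active points $a_1,\dots,a_D$ and covers exactly the points whose thresholds $p$ exceeds. Covering any $a_h$ as well would raise the coverage to at least $W_0+1$. Near the centre of this disk we therefore have

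$$R_W=\min_h d_{a_h}.$$

The gradients $\nabla_\xi E_{a_h}$ at $p(\tau)$ tend to the negatives of the slopes, so they still contain the origin in the interior of their convex hull. Hence the centre is a strict local maximiser.

One sufficiently small $\tau$ serves for all $N$ peaks. The covered sets are different, so the sites are different. □

## 5. The basic construction

A linear form $g$ on $V$ is *upward* if it is a positive multiple of some $\rho+\langle s,\xi\rangle$, and we then call $s$ its slope. An inequality $g(p)>c$ with $g$ upward defines a threshold.

Throughout this section we fix upward forms $g_1,\dots,g_D$ whose slopes contain the origin in the interior of their convex hull. They are a basis of the dual space.

A *staircase* is a triple $(Q,f,f')$, where $Q\subset V$ is finite and nonempty, $f$ and $f'$ are upward forms, and

$$\bigl(f(q)-f(q')\bigr)\bigl(f'(q)-f'(q')\bigr)<0\qquad\text{for all distinct }q,q'\in Q.$$

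Thus $f$ and $f'$ arrange $Q$ in opposite orders.

We shall superpose staircases at decreasing scales. Thresholds needed at a fine scale upset the loads at coarser scales, but each staircase can cancel an arbitrary imbalance on its own points using only positive weights.

**Lemma 4.** *Let $(Q_j,f_j,f'_j)$, $j=1,\dots,k$, be staircases with $|Q_j|\le b$, where $k\ge0$ and $b\ge1$. Let $M$ be a positive integer. There is a system with $M^{D-1}\prod_j|Q_j|$ peaks of the same load and at most*

$$\sum_{j=1}^k\ \sum_{g\in\{f_j,f'_j\}}\ \prod_{i=1}^{j}|g(Q_i)|\;+\;DM\sum_{h=1}^D\ \prod_{i=1}^k|g_h(Q_i)| \tag{2}$$

*thresholds. Its slopes are among those of the forms $f_j,f'_j,g_h$. Its weights are at most $2D^2M(8b^2)^k$, and they all equal 1 if $k=0$.*

**Proof.** *Points and codes.* Add a last level

$$Q_{k+1}=\Bigl\{q\ \Big|\ g_1(q),\dots,g_{D-1}(q)\in\{0,\dots,M-1\},\ \sum_h g_h(q)=0\Bigr\}.$$

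(For $D=3$ this corresponds to the three-ray example of Pinchasi and Rote, 2009.) It has $M^{D-1}$ points, and each $g_h(Q_{k+1})$ consists of at most $DM$ consecutive integers. Put $G_j=\{f_j,f'_j\}$ for $j\le k$, and $G_{k+1}=\{g_1,\dots,g_D\}$.

For $\mathbf q=(q_1,\dots,q_{k+1})\in Q_1\times\dots\times Q_{k+1}$ define

$$p(\mathbf q)=\sum_j\delta^jq_j.$$

For $g\in G_j$, call $(g(q_1),\dots,g(q_j))$ the $(j,g)$-*code* of $\mathbf q$. Choose $\delta>0$ so small that, for every $(j,g)$, a lexicographically smaller code always gives a smaller value of $g(p(\mathbf q))$. The codes of level $k+1$ together determine $\mathbf q$, so the points $p(\mathbf q)$ are distinct.

Let $\nu_{i,g}(q)$ be the number of elements of $g(Q_i)$ smaller than $g(q)$. The number of $(j,g)$-codes preceding that of $\mathbf q$ is

$$\operatorname{rk}_{j,g}(\mathbf q)=\sum_{i=1}^j\nu_{i,g}(q_i)\prod_{l=i+1}^j|g(Q_l)|. \tag{3}$$

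The sum $\sum_{g\in G_j}\nu_{j,g}$ is constant on $Q_j$. For $j\le k$ this holds because the two orders are opposite. For $j=k+1$ it holds because $\nu_{k+1,g_h}$ differs from $g_h$ by a constant. Consequently

$$\sum_{g\in G_j}\operatorname{rk}_{j,g}(\mathbf q)=\text{const}+\sum_{i<j}\chi_{ij}(q_i), \tag{4}$$

where $\chi_{ij}$ is the sum over $g\in G_j$ of the $i$th terms of (3). It is a nonnegative integer function on $Q_i$.

*Balancing.* Put $K_{k+1}=1$, and for $j=k,\dots,1$ define

$$\psi_j=\sum_{l>j}K_l\chi_{jl},\qquad K_j=1+\max_{Q_j}\psi_j.$$

For $j\le k$ let

$$F_{j,f_j}(\mathbf q)=K_j\operatorname{rk}_{j,f_j}(\mathbf q)-\psi_j(q_j),\qquad F_{j,f'_j}(\mathbf q)=K_j\operatorname{rk}_{j,f'_j}(\mathbf q),$$

and let $F_{k+1,g_h}=\operatorname{rk}_{k+1,g_h}$.

Each $F_{j,g}$ depends only on the $(j,g)$-code, since $f_j$ is injective on $Q_j$. From one code to the next it increases by an integer between 1 and $2K_j$. By (4),

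$$\sum_j\sum_{g\in G_j}F_{j,g}(\mathbf q)=\text{const}+\sum_{i<j}K_j\chi_{ij}(q_i)-\sum_{i\le k}\psi_i(q_i)=\text{const}. \tag{5}$$

*Thresholds.* For $j\le k$, $g\in G_j$ and each pair of consecutive $(j,g)$-codes, introduce a threshold $g>c$. Take $c$ strictly between the values of $g(p(\mathbf q))$ belonging to the two codes, and give it the increment of $F_{j,g}$ as weight. Each $c$ may be chosen in an open interval, so these thresholds can be made distinct. No $p(\mathbf q)$ meets any of them.

At level $k+1$, the codes correspond bijectively to the values of $g_h(p(\mathbf q))$. For each $h$ and each such value $c$, introduce the threshold $g_h>c$ with weight 1.

The number of thresholds is at most (2). The thresholds belonging to $(j,g)$ contribute $F_{j,g}(\mathbf q)$, up to an additive constant, to the load of $p(\mathbf q)$. By (5) all loads are equal. Every $p(\mathbf q)$ meets exactly $D$ thresholds, one for each $g_h$, and so is a peak.

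*Size of the weights.* By (3), $\chi_{jl}\le2b^{l-j+1}$ for $l\le k$, and $\chi_{j,k+1}\le D^2Mb^{k+1-j}$. Hence

$$K_j\le1+D^2Mb^{k+1-j}+2\sum_{l=j+1}^kK_lb^{l-j+1}.$$

Downward induction gives $K_j\le D^2M(8b^2)^{k+1-j}$. Indeed, after division by this quantity, the first two terms contribute at most $1/4$ and the last at most $2\sum_{v\ge1}8^{-v}=2/7$. □

By (2), it pays to use staircases on which the forms of all finer levels take few values. The next assumption expresses this.

**Assumption 5.** There are numbers $0<\beta\le\alpha<1$ and a set $\Gamma$ of upward forms with the following property. For each finite $G\subset\Gamma$ and each $\eta>0$, there is a finite sequence of staircases with forms in $\Gamma$, on sets $Q_1,\dots,Q_v$, such that $N=\prod_i|Q_i|\ge2$ and

$$\prod_i|g(Q_i)|\le N^{\alpha+\eta}\quad(g\in G),\qquad \prod_i|g_h(Q_i)|\le N^{\beta+\eta}\quad(h=1,\dots,D).$$

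We call such a sequence a *pattern* for $G$, of *size* $N$. Its own forms need not belong to $G$.

**Theorem 6.** *Suppose that Assumption 5 holds, and let*

$$\gamma<\frac1\alpha+(D-1)\Bigl(1-\frac\beta\alpha\Bigr).$$

*There is a constant $C$ such that, for all large $n$, some system of at most $n$ thresholds, with weights at most $n^C$, has at least $n^\gamma$ peaks of the same load. Its slopes are among those of $\Gamma\cup\{g_1,\dots,g_D\}$.*

**Proof.** Put $\alpha'=\alpha+\eta<1$ and $\beta'=\beta+\eta$. Define

$$z_t=(1-\alpha')^{t-1},\qquad Z_t=z_1+\dots+z_t=\frac{1-(1-\alpha')^t}{\alpha'},\qquad Z_0=0.$$

Then $z_t+\alpha'Z_{t-1}=1$ and $\beta'Z_t\le1$. Fix $\eta$ so small and $r$ so large that

$$\gamma'=Z_r+(D-1)(1-\beta'Z_r)>\gamma.$$

Choose patterns $\Pi_r,\Pi_{r-1},\dots,\Pi_1$, in this order. Here $\Pi_t$ is a pattern for the set of all forms used in $\Pi_{t+1},\dots,\Pi_r$. Let $N_t$ be its size. All these choices are independent of $n$.

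Let $m$ be large and put $k_t=\lfloor z_t\log m/\log N_t\rfloor$, so that

$$m^{z_t}/N_t\le N_t^{k_t}\le m^{z_t}.$$

Apply Lemma 4 to the sequence consisting of $k_1$ copies of $\Pi_1$, then $k_2$ copies of $\Pi_2$, and so on, with $M=\lfloor m^{1-\beta'Z_r}\rfloor$. There are $k=O(\log m)$ staircases, all of bounded size.

Consider the product in (2) for a form $g$ of a staircase in a copy of $\Pi_t$. The copies of earlier patterns contribute at most $m^{\alpha'Z_{t-1}}$, by the choice of those patterns. The copies of $\Pi_t$ contribute at most $N_t^{k_t}\le m^{z_t}$. The product is therefore at most $m$.

The last term of (2) is at most $D^2Mm^{\beta'Z_r}\le D^2m$. Thus there are $O(m\log m)$ thresholds, and their weights are $m^{O(1)}$. The number of peaks obtained is

$$M^{D-1}\prod_tN_t^{k_t}=\Omega(m^{\gamma'}).$$

Taking $m$ to be a small constant multiple of $n/\log n$ completes the proof. □

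## 6. An example problem

Let $D=2$, $g_1=\rho+\xi$ and $g_2=\sqrt2(\rho-\xi)$, and use $y_1=g_1$ and $y_2=g_2$ as coordinates. The forms $f=3y_1-2y_2$ and $f'=3y_2-4y_1$ are upward, and they make $Q_1=\{0,1\}^2$ a staircase.

Take $k=1$ and $M=3$. Each point of $Q_1$ is replaced by three nearby points, and the last level supplies twelve thresholds of weight 1. These alone give unequal loads, as the first row of Table 1 shows.

Here $\psi_1=3(y_1+y_2)$ and $K_1=7$. The three thresholds for $f$ receive weights $10,1,10$, and the three for $f'$ receive weights $7,7,7$.

**Table 1.** Contributions to the load

| Point of $Q_1$ | $(0,1)$ | $(0,0)$ | $(1,1)$ | $(1,0)$ |
|---|---|---|---|---|
| Last level | 5 | 2 | 8 | 5 |
| Thresholds for $f$ | 0 | 10 | 11 | 21 |
| Thresholds for $f'$ | 21 | 14 | 7 | 0 |
| Load | 26 | 26 | 26 | 26 |

Lemma 3 turns this system into 18 population centres beside a straight road, with 12 local optima for $W=26$.

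## 7. Lower bounds for particular location problems

In Theorems 8, 10 and 11 we may obtain exactly $n$ points by adding remote points of weight 1. These do not alter $R_W$ near the constructed sites.

### 7.1. Location in the plane

For $D=3$, identify $(\xi,\rho)$ with the polynomial

$$p(X)=\rho(1+X^2)+\xi_1(1-X^2)+2\xi_2X.$$

Every real polynomial of degree at most two arises in this way. Evaluation at a real number $\theta$ is an upward form, with slope

$$\Bigl(\frac{1-\theta^2}{1+\theta^2},\ \frac{2\theta}{1+\theta^2}\Bigr).$$

This is the unit vector at angle $2\arctan\theta$, as Lemma 3(i) requires.

Let $g_1,g_2,g_3$ be the evaluations at

$$\theta_1=-\sqrt2,\qquad\theta_2=\sqrt5-2,\qquad\theta_3=\sqrt3.$$

Their slopes lie at angles of approximately $-109.5^\circ$, $26.6^\circ$ and $120^\circ$, so the origin is interior to their triangle. Let $\Gamma$ consist of the evaluations at rational numbers.

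**Lemma 7.** *These forms satisfy Assumption 5 with $\alpha=1/2$ and $\beta=1/3$.*

**Proof.** Let $\{h,i,j\}=\{1,2,3\}$. The ring $\Lambda_h=\mathbb Z[\theta_i,\theta_j]$ has the $\mathbb Z$-basis $1,\theta_i,\theta_j,\theta_i\theta_j$. Its field of fractions does not contain $\theta_h$, because $\mathbb Q(\sqrt2,\sqrt3,\sqrt5)$ has degree eight.

Let $B_h$ consist of the $L^4$ elements of $\Lambda_h$ with all coordinates in $\{0,\dots,L-1\}$, and put

$$Q_h=\{(X-\theta_h)(u+vX)\mid u,v\in B_h\}.$$

Then $|Q_h|=L^8$.

We first make $Q_h$ a staircase. The numbers $u+v\theta_h$ are all different, since $\theta_h$ is outside the field of fractions of $\Lambda_h$. Choose rationals $\theta^-<\theta_h<\theta^+$ so close to $\theta_h$ that both $u+v\theta^-$ and $u+v\theta^+$ order the pairs $(u,v)$ as $u+v\theta_h$ does. The factors $\theta^--\theta_h$ and $\theta^+-\theta_h$ have opposite signs. Hence the evaluations at $\theta^-$ and $\theta^+$ arrange $Q_h$ in opposite orders.

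Next we count values. The form $g_h$ vanishes on $Q_h$. Let $\theta$ be $\theta_i$, $\theta_j$ or a fixed rational, and choose a positive integer $e$ with $e\theta\in\Lambda_h$. Then $e(u+v\theta)$ belongs to $\Lambda_h$ and has coordinates of absolute value $O(L)$. Evaluation at $\theta$ thus takes $O(L^4)$ values on $Q_h$, with a constant depending only on $\theta$.

The sequence $Q_1,Q_2,Q_3$ has size $N=L^{24}$. For each form in a given finite $G\subset\Gamma$, the product of the numbers of values is $O(L^{12})=O(N^{1/2})$. For each $g_h$ it is $O(L^8)=O(N^{1/3})$, since one factor equals 1. For large $L$ the constants are absorbed by $N^\eta$. □

Geometrically, $Q_h$ describes, to first order, circles through a common point. The irrationality of $\theta_h$ ensures that no two of them are tangent there.

**Theorem 8.** *For each $\varepsilon>0$ there is a $C$ with the following property. For every region $S$ and all large $n$, some Euclidean largest circle problem on $S$, with $n$ points and positive integer weights at most $n^C$, has at least $n^{8/3-\varepsilon}$ local optima.*

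**Proof.** By Lemma 7, Theorem 6 applies to every exponent below $2+2(1-2/3)=8/3$. All slopes have norm 1, so Lemma 3(i) applies. □

### 7.2. Location on a network

We now allow arbitrary slopes, and treat all $D\ge2$ together. Let $V=\mathbb R^D$ have coordinates $y_1,\dots,y_D$, and put $\mathbf e=(1,\dots,1,\sqrt2)$. Define

$$\rho=\frac1D\sum_h\frac{y_h}{\mathbf e_h},$$

and let $\xi:V\to\mathbb R^{D-1}$ be a linear map with kernel $\mathbb R\mathbf e$. In the coordinates $(\xi,\rho)$, a form $g$ is upward exactly when $g(\mathbf e)>0$.

Take $g_h=y_h$. These forms are independent and $\rho$ is the average of the $g_h/g_h(\mathbf e)$. Their slopes are therefore the vertices of a simplex with centroid at the origin.

Let $\Gamma$ consist of the upward forms with integer coefficients in $y$. It contains the $g_h$. None of its members has slope zero, because $\rho$ is not a multiple of an integer form.

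**Lemma 9.** *These forms satisfy Assumption 5 with $\alpha=\beta=1/D$.*

**Proof.** Let $Q=\{0,\dots,L-1\}^D$. A fixed integer form takes $O(L)=O(|Q|^{1/D})$ values on $Q$. The required inequalities therefore hold for large $L$, and it remains to make $Q$ a staircase.

No nonzero integer vector is parallel to $\mathbf e$. Hence a generic real form $t$ with $t(\mathbf e)=0$ is injective on $Q$. The forms that order $Q$ as $t$ does make up an open set containing $t$. This set contains a rational form that is positive at $\mathbf e$, and clearing denominators gives $f\in\Gamma$. The same argument for $-t$ gives $f'$. □

For these forms, Theorem 6 applies to every exponent below $D$.

**Theorem 10.** *For each $\varepsilon>0$ there is a $C$ with the following property. For every network $S$ and all large $n$, some Euclidean largest circle problem on $S$, with $n$ points and positive integer weights at most $n^C$, has at least $n^{2-\varepsilon}$ local optima.*

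**Proof.** Combine Lemma 9 for $D=2$, Theorem 6 and Lemma 3(ii). □

### 7.3. Inflated Euclidean distances

**Theorem 11.** *If the inflation factors may be chosen freely, Theorem 8 holds with $n^{3-\varepsilon}$ in place of $n^{8/3-\varepsilon}$.*

**Proof.** Combine Lemma 9 for $D=3$, Theorem 6 and Lemma 3(iii). □

By Lemma 1, the exponents 2 and 3 in Theorems 10 and 11 cannot be increased.

### 7.4. Exact bisections

**Corollary 12.** *Fix $D\ge2$ and $\varepsilon>0$. For all large $n$, each of the following exists, with points in general position and positive integer weights bounded by a fixed power of $n$:*

(i) *a set of at most $n$ points in $\mathbb R^D$ from which halfspaces cut at least $n^{D-\varepsilon}$ different subsets of exactly half the total weight;*

(ii) *a set of at most $n$ points in the plane from which disks cut at least $n^{8/3-\varepsilon}$ different subsets of exactly half the total weight.*

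**Proof.** For (i), take a system of at most $n-1$ thresholds from Lemma 9 and Theorem 6, and regard its thresholds as points $(s,c)\in\mathbb R^D$. Each of the constructed peaks gives the halfspace $c<\rho+\langle s,\xi\rangle$. For (ii), take the points and disks constructed for Theorem 8, again with at most $n-1$ points. In both cases the subsets are different and have a common weight $W_0$. Shrink the halfspaces or disks slightly, so that no point lies on a boundary.

Let $T$ be the total weight. If $T>2W_0$, add a point of weight $T-2W_0$ inside all the halfspaces or disks. A point far down the $c$-axis will do in (i), and the origin in (ii). If $T<2W_0$, add a point of weight $2W_0-T$ outside all of them. A small perturbation now gives general position without changing the subsets. □

### 7.5. The size of the knapsack–Voronoi diagram

**Proposition 13.** *A Euclidean knapsack–Voronoi diagram of $n$ points has $O(n^3)$ regions. For $n=4m$ it can have at least $m^3$ regions, using only the weights 1 and $2m+1$.*

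**Proof.** The set belonging to a region is cut from $A$ by a disk. Disks cut out $O(n^3)$ subsets, as one sees from the arrangement of $n$ planes obtained by lifting to a paraboloid.

For the lower bound put $H=2m+1$, $\eta=1/(8m)$ and $W=mH-1/2$. For $v=1,\dots,m$, take the points $(1+\tau c)s$ given by

- $s=(1,0)$ or $s=(-1,0)$, with $c=\eta v$ and weight 1;
- $s=(0,1)$, with $c=v$ and weight $H$;
- $s=(0,-1)$, with $c=1/2-v$ and weight $H$.

For $i,j,l\in\{1,\dots,m\}$ put

$$\rho=\eta(i+j+1)/2,\qquad \xi=\bigl(\eta(i-j)/2,\ l-\rho\bigr),$$

and note that $0<\rho<1/4$. By (1), the distances from $\tau\xi$ are governed for small $\tau$ by the numbers $c-\langle s,\xi\rangle$.

This number equals $\rho$ only for the $l$th northern point. It is smaller than $\rho$ for exactly $i$ eastern, $j$ western, $l-1$ northern and $m-l$ southern points. These weigh $(m-1)H+i+j<W$, and adding the $l$th northern point takes the weight above $W$.

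The set defining the region near $\tau\xi$ therefore has $i$ eastern, $j$ western and $l$ northern points. All $m^3$ choices give different regions. □

## 8. Extensions and suggestions for further research

### 8.1. The Euclidean exponent

In the plane we have not closed the gap between $n^{8/3-\varepsilon}$ and $O(n^3)$. Theorem 6 would improve the lower bound if Assumption 5 could be met, using slopes of norm 1, with $\beta=1/3$ and $\alpha<1/2$. We do not know whether this is possible. Nor do we know whether Euclidean distance forces an upper bound $O(n^{3-c})$ for some $c>0$, which by Theorem 11 inflated distances do not.

### 8.2. Moderate weights

Our instances are not degenerate in the weights. With $W=W_0+1/2$, every constructed local optimum survives any change of the weights of total absolute value less than $1/2$.

They do, however, use tightly clustered points and weights of very different sizes. Some disparity is unavoidable: by Lemma 2, $n^{8/3-\varepsilon}$ local optima require integer weights of average size $\Omega(n^{1/3-\varepsilon/2})$. Our exponent $C$ is far larger than this, and the maximum number of local optima as a function of both $n$ and the largest weight remains to be determined.
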